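# ON THE SAMPLE COMPLEXITY OF MULTI-OBSERVER HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pooling the data of several observers can make a Hidden Markov Model identifiable, but this does not say how long the observers must watch. We study that question for $m$ conditionally independent observers with $M$ symbols each. The hidden chain is stationary, with $N$ states, transition probabilities at least $1/(2N)$, and condition number at most $\kappa$.

Fix $N,M,m$, and let the unknown observation probabilities be uniformly positive and uniformly in general position. For large $\kappa$, we show that the minimax mean squared error of the transition matrix after $T$ steps has exact order
$$\min\{1,\ \kappa^{4\lceil (N-1)/(M^m-1)\rceil}/T\}.$$
We also prove a lower bound, exponential in $N/M^m$ when $\kappa\ge40M^m$, that holds for every choice of observers. For fixed $M$, a polynomial sample size requires $\log_MN-O(1)$ observers, and $\lceil\log_MN\rceil$ random observers suffice with high probability.

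***Index Terms***— Hidden Markov Models, Multiple Observers, Identifiability, Minimax Lower Bounds, Sample Complexity

## 1. INTRODUCTION

A distributed network attack leaves a different trace at each Internet service provider. Nguyen and Roughan [1] modelled this as a Hidden Markov Model (HMM) with several observers. Building on Petrie [2], they showed that pooled observations can identify a non-singular transition matrix when separate observations cannot. The model was studied further through tensors in [3].

However, identifiability stops measuring the value of collaboration very early. For a non-singular ergodic chain, one observer who distinguishes every pair of states is already enough [4]. The remaining question is how much data is needed, and how much each further observer saves.

Previous work gives partial answers. Generic HMMs are determined by exact probabilities of words of logarithmic length [5]. Bhaskara, Charikar and Vijayaraghavan [6, Cor. 5.5] gave a polynomial sample bound when the robust Kruskal rank of the observation matrix is a fixed fraction of $N$. Sharan et al. [7] proved a superpolynomial lower bound for walks on random graphs of large degree, with random observation matrices on small alphabets. The closest work is by Abraham, Gassiat and Naulet [8], who found the minimax rates for two states and one observer. In our notation their rate is $\kappa^4/T$.

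In this paper we find the worst-case exponent of $\kappa$ for any number of states and observers. For unknown observers that are uniformly positive and in general position, it is $4\lceil(N-1)/(M^m-1)\rceil$. Disclosing the observation matrices lowers it by at most 4 (Theorem 2). Each new observer therefore divides the exponent by about $M$, until $M^m$ reaches $N$.

We also let $N$ grow. For any observers with $M^m<N$, we construct two rapidly mixing chains of condition number at most $40M^m$ that take at least $2^{N/M^m-1}$ steps to tell apart (Theorem 1). So the identifiability results of [1, 4] cannot be strengthened to polynomial sample bounds. For random observers we match the exponent of the lower bound up to a constant factor, provided $M$ is fixed, $\kappa\ge N^2$ and $M^m\le N/\log N$ (Theorem 3).

## 2. HIDDEN MARKOV MODELS

Let $(q_t)$ be a stationary Markov chain on $\{1,\dots,N\}$, $N\ge2$, with transition matrix $A$ and stationary distribution $\pi$. Observer $j$ sees one of $M\ge2$ symbols, drawn from row $b^{(j)}_i$ of $B^{(j)}$ when $q_t=i$. All draws are independent given the chain.

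The pooled observation $O_t$ lies in an alphabet $\mathcal Y$ of size $M^m$. The *pooled matrix* $B$ has rows
$$b_i=b_i^{(1)}\otimes\cdots\otimes b_i^{(m)}.$$
Put $D_y=\operatorname{diag}(b_{1y},\dots,b_{Ny})$, so that $\sum_yD_y=I$. With $e$ the all-ones vector,
$$\mathbb P(y_1\dots y_T)=\pi D_{y_1}AD_{y_2}\cdots AD_{y_T}e. \tag{1}$$
A matrix $B$ of rank $r$ is in *general position* if any $r$ of its rows are independent.

We write $\delta_i$ for coordinate vectors, and $\|\cdot\|$ for the maximum norm and its induced matrix norm. Distances between rows of $B$ are Euclidean. We consider the stochastic matrices
$$\mathcal A(\kappa)=\{A:\ a_{ij}\ge 1/(2N)\text{ for all }i,j,\ \ \|A^{-1}\|\le\kappa\}.$$
This is the conditioning used in [7]. Such a chain restarts from a uniform state with probability $1/2$ at each step, so it mixes in constant time.

State labels are arbitrary, so let $d(A,A')$ be the Frobenius distance minimized over relabellings. For a set $\mathcal B$ of pooled matrices, define
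$$\operatorname{MSE}(T,\kappa,\mathcal B)=\inf_{\hat A}\ \sup_{A\in\mathcal A(\kappa),\,B\in\mathcal B}\mathbb E\,d(\hat A,A)^2,$$
where $\hat A$ is any function of $O_1,\dots,O_T$. This is at most $2N$. The choice $\mathcal B=\{B\}$ means that the observers are known.

**Lemma 1.** *[4] If $A$ is ergodic and non-singular and the rows of $B$ are distinct, then the stationary model is identifiable among $N$-state HMMs, up to relabelling.*

We also use Le Cam's two-point bound [9].

**Lemma 2.** *Suppose the laws of $O_1,\dots,O_T$ under two models are within total variation $1/2$. Then every estimator has mean squared error at least $d(A,A')^2/8$ under one of them.*

*Proof.* Sum $d(\hat A,A)^2+d(\hat A,A')^2\ge d(A,A')^2/2$ against the minimum of the two laws. □

## 3. A HARD CHAIN FOR ANY OBSERVERS

Our first chain drifts through the states in strides of length $r$. The effect of each stride on the next observation is cancelled by adjusting the transitions to $r$ fixed states.

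**Theorem 1.** *Let $B$ be any pooled matrix of rank $r<N$, and let $\kappa\ge40r$. Then*
$$\operatorname{MSE}(T,\kappa,\{B\})\ge \frac{3}{\kappa^2}\qquad\text{whenever}\qquad T\le\frac12\Big(\frac{\kappa}{20r}\Big)^{\lceil N/r\rceil}.$$

*Proof.* Choose $r$ rows of $B$ spanning the largest volume. Label their states $1,\dots,r$ and call them *hubs*. By Cramer's rule, $b_j=c_jB$ for a row vector $c_j$ supported on the hubs, with entries in $[-1,1]$. These entries sum to 1, since $B$ is stochastic.

Let $\nu$ be the uniform distribution on the hubs. Define a stochastic matrix $Q$ by its rows:
$$Q_i=\nu+\eta_i(\delta_{i+r}-c_{i+r})\quad(i\le N-r),\qquad Q_{N-r+h}=\delta_h\quad(1\le h\le r),$$
with every $\eta_i=1/(2r)$. Define $Q'$ in the same way, except that $\eta_1=1/(4r)$. Then
$$Q_iB=Q_i'B=\nu B\qquad(i\le N-r). \tag{2}$$
Put $p=20r/\kappa\le1/2$ and $J=ee^{\mathsf T}/N$, and let
$$A=(1-p)J+pQ,\qquad A'=(1-p)J+pQ'.$$

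*Conditioning.* Suppose $Qf=g$ with $\|g\|\le1$. The last $r$ rows give $|f_h|\le1$ on the hubs. The others give
$$|f_{i+r}|=|(g_i-\nu f)/\eta_i+c_{i+r}f|\le9r.$$
The same holds for $Q'$. Since $A^{-1}=p^{-1}(I-(1-p)J)Q^{-1}$, and likewise for $A'$, both matrices lie in $\mathcal A(\kappa)$.

*Separation.* The quantity $\min_j\max_ia_{ij}$ is unchanged by relabelling and is 1-Lipschitz. Its values at $A$ and $A'$ differ by $p/(4r)$. Hence $d(A,A')\ge5/\kappa$.

*Observations.* We claim that, for $tr<N$, the vector $QD_{y_1}\cdots QD_{y_t}e$ is constant on $\{1,\dots,N-tr\}$ and is unchanged when $Q'$ replaces $Q$. This is clear for $t=0$.

Suppose $f$ equals $a$ on $\{1,\dots,N-(t-1)r\}$. For $i\le N-tr$, row $i$ of either matrix is supported in that set. By (2),
$$(QD_yf)_i=(Q'D_yf)_i=a(\nu B)_y.$$
This range includes $i=1$, the only row in which $Q$ and $Q'$ differ. The claim follows by induction. Thus a run of fewer than $\lceil N/r\rceil$ transitions has the same observation law under $Q$ and $Q'$.

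Generate both stationary chains with the same independent coins, indexed by all integers. With probability $1-p$ the chain restarts uniformly, and otherwise it moves by $Q$ or $Q'$. Given the coins, the runs between restarts are independent. The conditional laws of $O_1,\dots,O_T$ therefore agree unless $\lceil N/r\rceil$ consecutive non-restarts end at one of the times $1,\dots,T$. That event has probability at most $Tp^{\lceil N/r\rceil}\le1/2$. Apply Lemma 2. □

If some observer has distinct rows, then by Lemma 1 that observer alone identifies both chains. The difficulty is also not confined to a rare state. For $\kappa=40r$ and $N\ge2r$, the row in which the chains differ has stationary probability at least $\frac{N-r}{2N}\cdot\frac1{4r}\ge\frac1{16r}$.

## 4. ESTIMATING A MULTI-OBSERVER HMM

For an upper bound, we show that each time step reveals many new functions of the state, at a controlled cost. Lengthening a window to gain rank is the approach of [4, 6]. Here we also need the exact power of $\kappa$.

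For $0<\tau\le1$, call $B$ *$(k,\tau)$-spread* if
$$\prod_{a=1}^k\operatorname{dist}\big(b_{j_a},\ \operatorname{span}\{b_{i_a},b_{j_1},\dots,b_{j_{a-1}}\}\big)\ge\tau^k \tag{3}$$
for all distinct $j_1,\dots,j_k$ and all $i_1,\dots,i_k\notin\{j_1,\dots,j_k\}$.

For subspaces $V,F\subseteq\mathbb R^N$, say that $V$ *generates $F$ at cost $K$* if every $f\in F$ can be written as $\sum_yD_yv_y$, with $v_y\in V$ and $\|v_y\|\le K\|f\|$.

**Lemma 3.** *Let $B$ be $(k,\tau)$-spread, and let $V\ni e$ have codimension at least $k$. For $1\le h\le k$, $V$ generates a subspace $F\supset V$ of dimension $\dim V+h$ at cost*
$$K=3N^2(N^2/\tau)^{k/(k-h+1)}.$$

*Proof.* Take a basis matrix of $V$ and a maximal minor of largest absolute value, on a set $S$ of coordinates. Cramer's rule gives a basis $(f_i)_{i\in S}$ with $f_i=\delta_i$ on $S$ and $\|f_i\|\le1$. Since $e\in V$, we have $\sum_if_i=e$.

The vectors $g_{iy}=(D_y-b_{iy}I)f_i$ vanish on $S$. Choose distinct $j_1,\dots,j_k\notin S$, and form the matrix
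$$Z_{a,(i,y)}=g_{iy}(j_a)=f_i(j_a)(b_{j_ay}-b_{iy}).$$
For each $a$, choose $i_a\in S$ with $|f_{i_a}(j_a)|\ge1/N$. Restricting to the columns $(i_a,\cdot)$ shows that the distance of row $a$ from the span of the earlier rows is at least $1/N$ times the $a$-th factor in (3). So the $k$ singular values of $Z$ have product at least $(\tau/N)^k$. Each is at most $\sqrt{2k|S|}\le N$. The $h$-th largest therefore satisfies
$$\sigma_h\ge N(\tau/N^2)^{k/(k-h+1)}.$$

Let $F$ consist of all $f=v+g$, where $v\in V$, $g=\sum z_{iy}g_{iy}$, and $z$ lies in the span of the first $h$ right singular vectors. It has dimension $\dim V+h$. As $v=f$ on $S$, both $\|v\|$ and $\|g\|$ are at most $N\|f\|$. Hence $\|z\|_2\le N^{3/2}\|f\|/\sigma_h$. The vectors
$$v_y=v+\sum_{i\in S}\Big(z_{iy}-\sum_{y'}b_{iy'}z_{iy'}\Big)f_i$$
satisfy $\sum_yD_yv_y=f$ and $\|v_y\|\le N\|f\|+2N\|z\|_2\le K\|f\|$. □

Call $B$ *$(\ell,K)$-expanding* if there are integers $1=n_0\le\dots\le n_\ell=N$ such that, for each $t$, every $V\ni e$ of dimension $n_{t-1}$ generates some $F\ni e$ of dimension $n_t$ at cost $K$.

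The next proof uses minimum-distance estimation, as in [8], and the eigenvector argument that goes back to [10].

**Lemma 4.** *Let $K\ge\max\{N,|\mathcal Y|\}$. There is an estimator, depending only on $N$, $\mathcal Y$ and $\ell$, such that*
$$\mathbb E\,d(\hat A,A)^2\le K^{C_0\ell}\,\kappa^{4\ell}/T$$
*for every $A\in\mathcal A(\kappa)$ and every $(\ell,K)$-expanding $B$ whose rows are at least $1/K$ apart. Here $C_0$ is an absolute constant.*

*Proof.* *Test functions.* Start with $V_0=\operatorname{span}\{e\}$. Let $F_t$ be the space generated by $V_{t-1}$ in the definition, and put $V_t=AF_t$. Then $e\in V_t$ and $V_\ell=\mathbb R^N$.

Every $v\in V_t$ has the form
$$v(i)=\mathbb E[\phi_v(O_1,\dots,O_t)\mid q_0=i],\qquad|\phi_v|\le(K\kappa)^t\|v\|.$$
Indeed, write $A^{-1}v=\sum_yD_yv_y$ and inductively set $\phi_v(y,\cdot)=\phi_{v_y}$. Since $\pi_i\ge1/(2N)$, the inverse of the time-reversed transition matrix has norm at most $2N\kappa$. So the same argument applies to the past.

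We obtain functions $\phi_j$ of $O_1,\dots,O_\ell$ and $\psi_i$ of $O_{-\ell},\dots,O_{-1}$ with
$$\mathbb E[\phi_j\mid q_0=k]=\mathbf 1\{j=k\},\qquad\mathbb E[\psi_i\mathbf 1\{q_0=k\}]=\mathbf 1\{i=k\}.$$
We may take $\phi_N=1-\sum_{j<N}\phi_j$. All these functions are bounded by $R=2N(2NK\kappa)^\ell$.

There is also $\zeta\in[-1,1]^{\mathcal Y}$ for which the entries of $w=B\zeta$ are at least $\gamma=K^{-4}$ apart. To see this, choose $\zeta$ uniformly. Any two rows differ by at least $K^{-3/2}$ in some entry, so each pair fails with probability at most $\gamma K^{3/2}$. A union bound finishes the argument.

*Stability.* Consider any stationary $N$-state HMM $(A',B')$ on $\mathcal Y$. Let $\omega$ be the $\ell_1$ distance between the two laws of $n=2\ell+2$ consecutive observations, and put $\xi=NR^2\omega$. We claim that
$$d(A,A')\le140\sqrt N\,\xi/\gamma. \tag{4}$$
This is trivial if $\xi>\gamma/64$, so assume otherwise.

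Keep the same test functions, and set
$$G_{ik}=\mathbb E'[\psi_i\mathbf 1\{q_0=k\}],\qquad H_{kj}=\mathbb E'[\phi_j\mid q_0=k],\qquad w'=B'\zeta.$$
Then $He=e$. Compare the two expectations of $\psi_i\phi_j$, of $\psi_i\zeta(O_0)\phi_j$, and of $\psi_i\phi_j(O_2,\dots,O_{\ell+1})$. This gives
$$\|GH-I\|,\quad\|G\operatorname{diag}(w')H-\operatorname{diag}(w)\|,\quad\|GA'H-A\|\ \le\ \xi.$$
Thus $H$ is invertible. Multiplying on the left by $(GH)^{-1}$ yields
$$H^{-1}\operatorname{diag}(w')H=\operatorname{diag}(w)+E,\qquad H^{-1}A'H=A+E',$$
with $\|E\|,\|E'\|\le4\xi$.

By Gershgorin's theorem we can relabel the second model so that $|w_k'-w_k|\le4\xi$. Row $k$ of $H$ is a left eigenvector of $\operatorname{diag}(w)+E$ with eigenvalue $w'_k$, and its entries sum to 1. So $o_k=\sum_{i\ne k}|H_{ki}|$ satisfies
$$\gamma o_k/2\le4\xi(1+2o_k).$$
It follows that $\|H-I\|\le32\xi/\gamma\le1/2$. Finally, $A'-A=(HA-AH+HE')H^{-1}$ has norm at most $140\xi/\gamma$. This proves (4).

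*Estimation.* If $T<2n$, the lemma follows from $d^2\le2N$. Otherwise choose a stationary $N$-state HMM whose law on words of length $n$ is closest in $\ell_1$ to the empirical word frequencies. Then $\omega$ is at most twice the $\ell_1$ error of those frequencies.

Because of the restarts, indicators of words in windows $g$ transitions apart have covariance at most $2^{-g}$. Each frequency thus has variance at most $6n/T$, and $\mathbb E\omega^2\le24n|\mathcal Y|^{2n}/T$. Substitute this into (4). □

## 5. THE EXACT RATE

The chain of Section 3 hides its state from the near future. To match Lemma 4, we must hide it from the near past as well, so we use reversible chains.

Let $u$ be a positive Euclidean unit vector and $U=\operatorname{diag}(u)$. For a small symmetric matrix $\Delta$ with $\Delta u=0$,
$$A=U^{-1}(uu^{\mathsf T}+\Delta)U \tag{5}$$
is a transition matrix with $\pi_i=u_i^2$. We denote the resulting model by $(u,\Delta,B)$, and define
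$$g(y_0\dots y_j)=u^{\mathsf T}D_{y_0}\Delta D_{y_1}\cdots\Delta D_{y_j}u.$$
The next lemma plays the part of the two-state entropy bound in [8].

**Lemma 5.** *Consider two such models whose pooled matrices have entries at least $\beta>0$, and put $\rho=\beta^2/8$. Suppose that $\|\Delta\|_2\le\rho$, and that $|g'-g|\le\eta\rho^j$ on words of length $j+1$, for all $j\ge0$. Then the laws of $T$ observations are within total variation $\eta\sqrt{2T}/\beta$.*

*Proof.* Fix a word, and let $p_t=\mathbb P(y_t\mid y_1\dots y_{t-1})\ge\beta$. Substitute (5) into (1), and expand according to the last occurrence of $uu^{\mathsf T}$. This gives
$$p_t=\sum_{j=0}^{t-1}\frac{g(y_{t-j}\dots y_t)}{p_{t-j}\cdots p_{t-1}},$$
where an empty product is 1. Since $|g|\le\rho^j$, the number $a=\max_{t\le T}|p_t'-p_t|$ satisfies
$$a\le\eta\sum_{j\ge0}(\rho/\beta)^j+a\sum_{j\ge1}j\rho^j\beta^{-j-1}\le\tfrac87\eta+\tfrac8{49}a.$$
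Hence $a\le2\eta$. Bound each conditional relative entropy by the $\chi^2$ divergence, and use $|\mathcal Y|\le1/\beta$. The total relative entropy is at most $4T\eta^2/\beta^2$. Apply Pinsker's inequality. □

The main construction is a positive definite matrix through which the observations spread as slowly as Lemma 3 allows.

**Lemma 6.** *Let $B$ have rank $r\ge2$ and be in general position, and put $L=\lceil(N-1)/(r-1)\rceil$. There exist*

- *a positive unit vector $u$ with distinct entries and all $u_i^2>2/(3N)$;*
- *a symmetric matrix $\Gamma$ with $\Gamma u=0$ that is positive definite on $u^\perp$; and*
- *unit vectors $x,\tilde x\perp u$, with $x$ supported on $\{N-1,N\}$,*

*such that, for all symbols,*
$$x^{\mathsf T}\,\Gamma D_{y_1}\cdots\Gamma D_{y_t}u=0\qquad(0\le t\le L-1), \tag{6}$$
$$\tilde x^{\mathsf T}D_{y_0}\,\Gamma D_{y_1}\cdots\Gamma D_{y_t}u=0\qquad(0\le t\le L-2). \tag{7}$$

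*Proof.* For $0\le t<L$, let $S_t=\{1,\dots,t(r-1)\}$. None of these sets contains $N-1$ or $N$. Choose $u$ as in the first item so that also
$$\sum_{i\notin S_t}u_i^2b_i\notin\operatorname{span}\{b_i:i\in S_t\setminus S_{t-1}\}\qquad(1\le t<L). \tag{8}$$
This is possible because $b_N$ lies outside each of these spans. Only finitely many proper subspaces of vectors $(u_i^2)$ are therefore excluded.

Put $V_t=\operatorname{span}\{u,\ \delta_i:i\in S_t\}$ for $t<L$, and $V_L=\mathbb R^N$. Put $F_0=V_0$ and, for $1\le t<L$,
$$F_t=\sum_yD_yV_{t-1}=\operatorname{span}\{D_yu,\ \delta_i:\ y\in\mathcal Y,\ i\in S_{t-1}\}.$$
Both sequences increase, and $\dim F_t\le t(r-1)+1=\dim V_t$.

Let $v\in V_t\cap F_t^\perp$, where $1\le t<L$. Then $v$ vanishes on $S_{t-1}$, equals some multiple $cu$ outside $S_t$, and satisfies $\sum_iv_iu_ib_i=0$. By (8), $c=0$. General position then gives $v=0$. Consequently
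$$\mathbb R^N=V_t\oplus F_t^\perp\qquad(0\le t<L).$$

For $1\le t\le L$, set $E_t=V_t\cap F_{t-1}^\perp$. Then $V_t=V_{t-1}\oplus E_t$, so $E_1\oplus\dots\oplus E_L=u^\perp$. Let $\Gamma$ be the sum of the orthogonal projections onto the spaces $E_t$. It is symmetric, annihilates $u$, and is positive definite on $u^\perp$.

Since $E_j\perp F_t$ for $j>t$, we have $\Gamma F_t\subseteq V_t$. By definition, $D_yV_{t-1}\subseteq F_t$. So (6) holds for any $x\perp V_{L-1}$, and (7) holds for any $\tilde x\perp F_{L-1}$. Take $x$ proportional to $u_{N-1}\delta_N-u_N\delta_{N-1}$, and take $\tilde x\in E_L$. □

Let $r_0=\min\{N,M^m\}$. Write $\mathcal B_\tau$ for the set of pooled matrices with entries at least $\tau$, in which any $r_0$ rows have least singular value at least $\tau$.

Almost every system of observers belongs to some $\mathcal B_\tau$ with $\tau>0$. Indeed, the Gram determinant of any given $r_0$ rows is a polynomial in the observation probabilities. It is non-zero, because those rows can be made distinct coordinate vectors.

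**Theorem 2.** *Fix $N,M\ge2$ and $m\ge1$. The following hold for all $T\ge1$ and all sufficiently large $\kappa$. The positive constants $c,C$ do not depend on $T$ or $\kappa$, and the threshold for $\kappa$ does not depend on $T$.*

1. *(Unknown observers.) Put $L=\lceil(N-1)/(M^m-1)\rceil$. For each sufficiently small fixed $\tau>0$,*
$$c\min\{1,\kappa^{4L}/T\}\le\operatorname{MSE}(T,\kappa,\mathcal B_\tau)\le C\min\{1,\kappa^{4L}/T\}.$$
2. *(Known observers.) Fix any positive pooled matrix $B$ in general position with rank $r\ge2$, and put $L=\lceil(N-1)/(r-1)\rceil$. Then*
$$c\min\{1,\kappa^{4L-4}/T\}\le\operatorname{MSE}(T,\kappa,\{B\})\le C\min\{1,\kappa^{4L}/T\}.$$

*Proof.* In part 1 take $r=r_0$, so that the two definitions of $L$ agree.

*Upper bounds.* If any $r$ rows have least singular value at least $\tau$, then $B$ is $(k,\tau)$-spread for all $k<r$. Apply Lemma 3 with $h=k=\min\{r-1,\operatorname{codim}V\}$. This shows that $B$ is $(L,K)$-expanding, with $K$ depending only on $N$ and $\tau$. Enlarge $K$ if necessary and apply Lemma 4.

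For the lower bounds we use Lemma 6, with $\Delta=\theta\Gamma$ and $\theta=C_1/\kappa$. Each comparison model will have a parameter $\varepsilon$ bounded by a small constant. In every model, the symmetric matrix in (5) has eigenvalues at least a constant times $\theta$. Taking $C_1$ large, and then $\kappa$ large, places all the transition matrices in $\mathcal A(\kappa)$. We may also assume $\|\Delta\|_2,\|\Delta'\|_2\le\rho/2$.

*Lower bound in part 2.* Compare $(u,\Delta,B)$ with $(u,\Delta+\varepsilon\tilde x\tilde x^{\mathsf T},B)$. The traces of the transition matrices differ by $\varepsilon$, so $d(A,A')\ge\varepsilon/\sqrt N$.

Expand $g'$ on a word of length $j+1$. By (7) and its transpose, a term vanishes if $\tilde x\tilde x^{\mathsf T}$ occurs in the first or last $L-1$ positions. Hence $g'=g$ for $j<2L-1$. For the remaining $j$, telescoping over the middle positions gives
$$|g'-g|\le\|\Delta\|_2^{2L-2}\,j\varepsilon(\rho/2)^{j-2L+1}\le C\varepsilon\theta^{2L-2}\rho^j.$$
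Take $\varepsilon$ to be a small constant times $\min\{1,\kappa^{2L-2}/\sqrt T\}$, and apply Lemmas 5 and 2.

*Lower bound in part 1.* Choose a positive $B$ of rank $r_0$ in general position, such that only observer 1 distinguishes states $N-1$ and $N$. It exists by the polynomial argument above, since these two states can be given coordinate vectors that differ only in the first observer's symbol. For small $\tau$, all pooled matrices near $B$ lie in $\mathcal B_\tau$.

We reweight these two states and move their rows, keeping the mean and variance of the two-point mixture fixed. In the last two coordinates, let $z=(\cos\alpha,\sin\alpha)$ be the direction of $u$, so that $x=(-\sin\alpha,\cos\alpha)$. Put
$$\mu=b_{N-1}\cos^2\alpha+b_N\sin^2\alpha,\qquad\nu=(b_N-b_{N-1})\sin\alpha\cos\alpha.$$
Then
$$b_{N-1}=\mu-\nu\tan\alpha,\qquad b_N=\mu+\nu\cot\alpha. \tag{9}$$
In the basis $(z,x)$, the last block of $D_y$ is
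$$\begin{pmatrix}\mu_y&\nu_y\\ \nu_y&\mu_y+\nu_y(\cot\alpha-\tan\alpha)\end{pmatrix}. \tag{10}$$

Define $B'$ by replacing $\alpha$ with $\alpha+\varepsilon$ in (9), keeping $\mu$, $\nu$ and all other rows fixed. The new rows lie on the line through $b_{N-1}$ and $b_N$, so only $B^{(1)}$ changes. Thus $B'\in\mathcal B_\tau$ for small $\varepsilon$.

Let $\Theta$ rotate the last two coordinates by $\varepsilon$. Compare $(u,\Delta,B)$ with $(\Theta u,\Theta\Delta\Theta^{\mathsf T},B')$. By (10),
$$\Theta^{\mathsf T}D_y'\Theta=D_y+c_yxx^{\mathsf T},\qquad|c_y|\le C\varepsilon.$$
So $g'$ is obtained from $g$ by replacing each $D_y$ with this matrix, whose spectral norm is at most 1. By (6) and its transpose, a term containing $xx^{\mathsf T}$ vanishes unless at least $L$ factors $\Delta$ precede its first occurrence and at least $L$ follow its last. Hence $g'=g$ for $j<2L$. For $j\ge2L$, telescoping gives
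$$|g'-g|\le C(j+1)\varepsilon\|\Delta\|_2^j\le C'\varepsilon\theta^{2L}\rho^j.$$

Finally, $A'-A=e(\pi'-\pi)+O(\theta\varepsilon)$, and $|\pi_N'-\pi_N|\ge c\varepsilon$. Both matrices are close to $e\pi$, and $\pi$ has distinct entries. Any non-trivial relabelling therefore leaves them a constant distance apart. So $d(A,A')\ge c'\varepsilon$. Take $\varepsilon$ to be a small constant times $\min\{1,\kappa^{2L}/\sqrt T\}$, and apply Lemmas 5 and 2. □

## 6. RANDOM OBSERVERS

The constants in Theorem 2 depend on $N$. We now control that dependence for *random observers*, whose rows $b_i^{(j)}$ are independent and uniform on the probability simplex. The chain may be chosen after the observers are drawn.

Let $T^*(\kappa,\mathcal B)$ be the least $T$ with $\operatorname{MSE}(T,\kappa,\mathcal B)\le\kappa^{-2}$. As in the smoothed analysis of tensors [11], the proof below bounds distances from random product vectors to subspaces.

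**Theorem 3.** *Fix $M\ge2$. There is a constant $C=C(M)$ such that, for all $N$ and $m$, some set $\mathcal G$ contains the pooled matrix of random observers with probability at least $1-1/N$ and satisfies*
$$\operatorname{MSE}(T,\kappa,\mathcal G)\le\begin{cases}(N\kappa)^{C(N/M^m+\log N)}/T,&M^m<N,\\[2pt] N^C\kappa^4/T,&M^m\ge N.\end{cases}$$
*If $N$ is large, $\kappa\ge N^2$ and $M^m\le N/\log N$, then*
$$T^*(\kappa,\mathcal G)=\kappa^{\Theta(N/M^m)},$$
*and the same holds for $T^*(\kappa,\{B\})$ for each $B\in\mathcal G$.*

*Proof.* Discard surplus observers, so that $m\le\lceil\log_MN\rceil$. We first show that, for some $C_2=C_2(M)$ and every unit vector $z$,
$$\mathbb E|\langle z,b_i\rangle|^{-1/2}\le N^{C_2}. \tag{11}$$

For one observer, the linear form has absolute value at least $M^{-1/2}$ at some vertex of the simplex. Either its absolute value stays above half this level, or the form varies by at least half this level. In the second case, the set where its absolute value is at most $t$ lies in a slab of width $O_M(t)$. In both cases the expectation is at most a constant $c_M$.

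For $m$ observers, regard $z$ as a matrix with $M$ rows. Its largest singular value is at least $M^{-1/2}$. Its contraction with $b_i^{(1)}$ thus has norm at least $M^{-1/2}|\langle z',b_i^{(1)}\rangle|$, for a fixed unit vector $z'$. Induction gives the bound $(c_MM^{1/4})^m$, which proves (11).

Put $\tau=N^{-2C_2-8}$. Suppose first that $M^m<N$, and fix $k<M^m$ and the indices in (3). Reveal the rows $b_{i_a}$, and then $b_{j_1},\dots,b_{j_k}$ in order. Each span in (3) is a proper subspace, so (11) applies to a unit normal. The product in (3), raised to the power $-1/2$, therefore has expectation at most $N^{C_2k}$.

By Markov's inequality, (3) fails with probability at most $N^{-4k}$. There are at most $N^{2k}$ choices of indices. Since $\sum_{k\ge1}N^{-2k}\le1/N$, with the required probability $B$ is $(k,\tau)$-spread for every $k<M^m$. The case $k=1$ shows that its rows are at least $\tau$ apart.

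Apply Lemma 3 with $k=\min\{M^m-1,\operatorname{codim}V\}$ and $h=\lceil k/2\rceil$. The cost is at most $3N^2(N^2/\tau)^2$. Each step either lowers the codimension by at least $M^m/4$ or at least halves it. So $B$ is $(\ell,N^{O(1)})$-expanding with $\ell=O(N/M^m+\log N)$, and Lemma 4 applies.

Now suppose $M^m\ge N$. By (11), with probability at least $1-1/N$, each row is at least $\tau$ from the span of the others. Every $f\in\mathbb R^N$ is then $Bz=\sum_yD_y(z_ye)$ with $\|z\|\le N\|f\|/\tau$. Lemma 4 applies with $\ell=1$.

In the last assertion, $\log N\le N/M^m$ gives the upper bound. The lower bound is Theorem 1, since $r\le M^m$ and $\kappa/(20r)\ge\sqrt\kappa$. □

**Corollary 1.** *Fix $M$, take $\kappa=N^2$, and let $N\to\infty$. If $T^*(\kappa,\{B\})$ is bounded by a polynomial in $N$, then $m\ge\log_MN-O(1)$. If in addition all observers have the same observation matrix, then $m=\Omega(N^{1/(M-1)})$. Conversely, $\lceil\log_MN\rceil$ unknown random observers achieve a polynomial bound with probability at least $1-1/N$.*

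*Proof.* For $r<N$ and $N\ge40$, Theorem 1 gives $T^*\ge\frac12(N/20)^{N/r}$. A polynomial bound thus forces $r=\Omega(N)$. We always have $r\le M^m$. For identical observers the pooled rows are symmetric tensors, so $r\le\binom{m+M-1}{m}\le(m+1)^{M-1}$. The converse is Theorem 3. □

## 7. EVALUATION

Table 1 evaluates Theorem 2 for $M=3$, the alphabet size in the SSH model of [1]. The first two rows use part 1.

The last row uses part 2, for identical observers. The $m$-th tensor powers of probability vectors span the symmetric tensors. Hence almost every common observation matrix gives a pooled matrix in general position, of rank $\min\{N,\binom{m+2}{2}\}$.

| Number of observers | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $N=7$, heterogeneous, unknown | 12 | 4 | 4 | 4 | 4 |
| $N=100$, heterogeneous, unknown | 200 | 52 | 16 | 8 | 4 |
| $N=100$, identical, known | 196–200 | 76–80 | 40–44 | 28–32 | 16–20 |

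**Table 1.** Exponent of $\kappa$ in the minimax MSE. A range gives the lower and upper bounds.

For seven states, the second observer improves the worst-case error from $\kappa^{12}/T$ to $\kappa^4/T$. Later observers leave the exponent unchanged. The simulation in [1] shows a similar pattern, although our theorem does not cover it: there, every observer has equal rows for states 6 and 7.

## 8. CONCLUSION AND FUTURE WORK

We have measured what pooling is worth after a model has become identifiable. For unknown observers that are uniformly positive and in general position, the worst-case error grows as the power $4\lceil(N-1)/(M^m-1)\rceil$ of the condition number. With a fixed alphabet, logarithmically many random observers make the sample size polynomial, whereas identical observers must number at least a power of $N$.

Two gaps remain. For a given known $B$, we determine the exponent only to within 4. For random observers with $N/\log N<M^m<N$, our exponents may differ by a logarithmic factor. It would also be useful to attain these rates with an efficient, privacy-preserving algorithm, since our estimator relies on a global minimization.
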